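# An Exact Golden-Ratio Gap, and Capacity to within Half a Bit, for the Two-User Gaussian Parallel Channel with a Cognitive Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian Parallel Channel with a Cognitive Relay (GPC-CR), two non-interfering links share one in-band relay that knows both messages. Rini, Tuninetti and Devroye determined its capacity region to within 3 bits per user and observed numerically that their bounds can be much closer. We determine how close. Over all channel gains, the worst-case gap between their Sato-type outer bound and their Gaussian inner bound, with time sharing, is exactly $\log_2\varphi\approx0.694$ bits per user, where $\varphi$ is the golden ratio. No coding scheme lowers this constant, even against the intersection of all their outer bounds. We then pass this barrier with a new converse, which gives the capacity region to within half a bit per user for all gains. An example shows that no converse can bring the worst-case gap of the same Gaussian inner bound below $0.114$ bits.

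## I. Introduction

A constant-gap theorem does not say where the gap comes from. The code may be suboptimal, the converse may be loose, or the two may simply have been compared crudely. This paper separates these effects for the GPC-CR, an InterFerence Channel with a Cognitive Relay (IFC-CR) whose sources are heard only by their own destinations. All interference in this channel comes from the relay, so any help it gives one user must be decoded or tolerated by the other.

**Past Work.** Rini, Tuninetti and Devroye derived a Sato-type [8] outer bound for the IFC-CR and solved the linear deterministic parallel channel [2]. In [1] they gave four outer bounds for the GPC-CR and a superposition inner bound, and proved a gap of 3 bits. They compared the Sato-type bound itself with the inner bound only numerically.

More general bounds for the IFC-CR, with capacity in very strong interference, appear in [3]. Constant gaps for several symmetric regimes appear in [4].

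Charmchi, Hodtani and Nasiri-Kenari [5] gave a further outer bound, which [4] describes as yielding a capacity result for the channel without interfering links. We have not had access to the text of [5] and cannot compare its bound with ours. We know of no evaluated capacity region, and no published constant below 3 bits, covering all Gaussian gains. Removing one source already leaves the Gaussian cognitive Z-interference channel, for which the published capacity results known to us cover only ranges of the gains [6], [7].

Our tools have the following origins. The choice of noise correlation in Lemma 3 comes from the multi-antenna wiretap converses of Khisti and Wornell [9] and Liu and Poor [10]. We use the entropy power inequality as Bergmans did [11]. The resulting converse is close in spirit to the multi-antenna broadcast converse [12] and the broadcast-type bounds of [3], [7]. The inner bound is a Han–Kobayashi region [13], [14]. Placing private signals near the noise level is due to Etkin, Tse and Wang [15].

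**Contributions and Paper Organization.** Section II defines the channel and the gap. We then:

- tighten the Sato-type bound by applying its argument to every noisier version of one destination (Section III),
- isolate a three-parameter family within the inner bound of [1] (Section IV),
- prove gaps of $1/2$ bit against the new bound and $\log_2\varphi$ bits against the Sato-type bound (Section V),
- construct channels showing that $\log_2\varphi$ is optimal and that the inner bound has a positive gap of its own (Section VI).

Table I collects the results, and Section VII concludes.

**Table I.** Worst-case gap over all gains, in bits per user per complex channel use.

| Larger region | Gap to capacity | Gap to the Gaussian inner bound of [1] |
|---|---|---|
| Piecewise linear bound [1, Th. 2] | exactly $\log_2(2+2\sqrt3)\approx2.450$ | the same |
| Sato-type bound [1, Th. 1], alone or with the other bounds of [1] | exactly $\log_2\varphi\approx0.694$ | the same |
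| New outer bound | at most $1/2$ | between $0.114$ and $1/2$ |
| Capacity region | $0$ | between $0.114$ and $1/2$ |

## II. Channel Model

Logarithms are in base 2, and $\varphi=(1+\sqrt5)/2$, so that $\varphi^{-1}+\varphi^{-2}=1$. The complex GPC-CR is

$$Y_1=aX_1+bX_c+Z_1,\qquad Y_2=cX_2+dX_c+Z_2 .$$

The noises are proper Gaussian with unit variance. In the notation of [1], $(a,b,c,d)=(|h_{11}|,|h_{1c}|,|h_{22}|,|h_{2c}|)$. We take $a,c\ge0$ and $b,d>0$, since the links decouple when $bd=0$.

The messages $W_1,W_2$ are independent and uniform. Source $i$ sends $X_i^N(W_i)$, the relay sends $X_c^N(W_1,W_2)$, and destination $i$ decodes $W_i$. Each input has power at most 1, averaged over the block and the messages. The capacity region $\mathcal C$ is the closure of the set of achievable rate pairs. The *mirror image* of a statement exchanges the users, and hence $(a,b)$ with $(c,d)$.

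The gap from a region $\mathcal A$ to a region $\mathcal B$ is the infimum of the $\gamma\ge0$ for which

$$(R_1,R_2)\in\mathcal A\ \Longrightarrow\ ([R_1-\gamma]^+,[R_2-\gamma]^+)\in\mathcal B .$$

Its supremum over all gains is denoted $\Delta(\mathcal A,\mathcal B)$.

## III. Outer Bounds

### A. Known outer bounds

By [1], each of the following three regions contains $\mathcal C$.

The **Sato-type bound** $\mathcal O$ [1, Th. 1] is a union over jointly proper Gaussian inputs of unit variance, with $X_1$ independent of $X_2$. For each input it consists of the pairs satisfying

$$\begin{aligned}
R_1&\le I(Y_1;X_1,X_c|X_2),\\
R_1+R_2&\le I(Y_2;X_1,X_2,X_c)+\inf I(Y_1;X_1,X_c|Y_2,X_2)
\end{aligned}\tag{1}$$

and the two mirror images. The infimum is over the correlation of $Z_1$ and $Z_2$.

The **piecewise linear bound** $\mathcal P\supseteq\mathcal O$ [1, Th. 2] is

$$R_1\le\log 4M_1,\qquad R_2\le\log4M_2,\qquad R_1+R_2\le\log\big(8\min\{M_1K_2,M_2K_1\}\big),$$

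where $M_1=1+\max\{a^2,b^2\}$, $K_1=1+\max\{a^2,b^2/d^2\}$, and $M_2,K_2$ are their mirror images.

The **bounds by transformation** [1, Ths. 3 and 4] are converses for enhanced channels in which one or both outputs are split. Splitting $Y_1$ replaces it by $(aX_1+Z',\,bX_c+Z'')$, where the two noises are independent and their variances sum to 1. Let $\mathcal T$ be the intersection of the capacity regions of all these enhanced channels. It lies inside every bound obtainable in this way.

### B. A new outer bound

For $\rho\in[0,1]$ put $f_1=a\sqrt{1-\rho^2}$ and $f_2=a\rho+b$. Define

$$V=V(\rho)=1+a^2+b^2+2ab\rho=1+f_1^2+f_2^2,\qquad B=1+(c+d)^2,$$

$$\lambda=\max_{0\le x\le1}\frac{1+(f_1\sqrt{1-x^2}+f_2x)^2}{1+d^2x^2},\qquad L(z)=\frac{1+(c+dz)^2}{1+b^2z^2}.\tag{2}$$

For $0\le z_*\le\sqrt{1-\rho^2}$ put

$$\Lambda=\min\{L(z_*),\ B\lambda/V\}.\tag{3}$$

**Theorem 1.** *(i) Every pair in $\mathcal O$ satisfies, for some such $(\rho,z_*)$,*

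$$R_1\le\log V,\qquad R_1+R_2\le\log (V\Lambda) .\tag{4}$$

*(ii) Every pair in $\mathcal C$ satisfies, for some such $(\rho,z_*)$,*

$$R_1\le\log\frac{V}{1+b^2z_*^2},\qquad R_1+R_2\le\log (V\Lambda) .\tag{5}$$

*The mirror images also hold.*

The proof is in Appendix A. The parameter $z_*$ plays the role of the amplitude with which the relay helps user 2 privately. Both bounds let this help raise the sum rate, but only (5) also charges it to the individual rate of user 1.

Let $\mathcal O^*$ be the set of pairs in $\mathcal O$ that satisfy (5) and its mirror image, each for some choice of parameters. Then $\mathcal C\subseteq\mathcal O^*\subseteq\mathcal O$.

## IV. Inner Bound

Let $U_{1p},U_{1c},U_{2p},U_{2c}$ be independent standard proper Gaussians, and put $S_i=(U_{ip},U_{ic})$. The inputs of [1] are

$$X_i=\sqrt{\alpha_i}\,U_{ip}+\sqrt{1-\alpha_i}\,U_{ic},\qquad X_c=\sum_{m\in\{1p,1c,2p,2c\}}\sqrt{\beta_m}\,U_m,\tag{6}$$

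where $\alpha_i,\beta_m\in[0,1]$ and $\sum_m\beta_m=1$. By [1, Th. 5] (see also [14]), a nonnegative pair is achievable if it satisfies

$$\begin{aligned}
R_1&\le I(Y_1;S_1|U_{2c}),\\
R_1+R_2&\le I(Y_1;S_1,U_{2c})+I(Y_2;S_2|U_{1c},U_{2c}),\\
R_1+R_2&\le I(Y_1;S_1,U_{2c}|U_{1c})+I(Y_2;S_2,U_{1c}|U_{2c}),\\
2R_1+R_2&\le I(Y_1;S_1,U_{2c})+I(Y_1;S_1|U_{1c},U_{2c})+I(Y_2;S_2,U_{1c}|U_{2c})
\end{aligned}\tag{7}$$

and the mirror images. Let $\mathcal I\subseteq\mathcal C$ be the closed convex hull of these pairs over all inputs (6). In [1], $X_i$ stands in place of $U_{ip}$. The two forms agree when $\alpha_i>0$, so the closed hull is the same.

We need only inputs in which user 2 has no common message. Call $(x,y,z)\in[0,1]^3$ *admissible* if $x^2+z^2\le1$. Put $\rho'=xy+\sqrt{(1-y^2)(1-x^2-z^2)}$ and

$$E_1=\frac{V(\rho')}{1+b^2z^2},\qquad E_2=1+\frac{(c+dz)^2}{1+d^2x^2},$$

$$E_3=\frac{1+c^2+d^2+2cdz}{1+d^2x^2}\left(1+\frac{(ay+bx)^2}{1+b^2z^2}\right),\qquad E=\min\{E_1E_2,E_3\}.$$

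**Lemma 1.** *For every admissible triple, $\mathcal I$ contains a pair with $R_1\ge\log E_1$ and $R_1+R_2\ge\log E$.*

*Proof.* Take $\alpha_1=y^2$, $\alpha_2=1$, $\beta_{1p}=x^2$, $\beta_{2p}=z^2$ and $\beta_{2c}=0$. Each of the seven constraints is then one of

$$R_1\le\log E_1,\qquad R_2\le\log E_2,\qquad R_1+R_2\le\log E_3,$$

or a sum of two of them. If $E_3\ge E_1$, use the pair $(\log E_1,\log (E/E_1))$. Otherwise use $(\log V(1),0)$, which is achieved by $x=y=1$, $z=0$. It suffices because $V(1)\ge E_1>E$. ∎

**Lemma 2.** *Fix $(R_1,R_2)$ and $\gamma_1,\gamma_2\ge0$. Suppose that for each $i\in\{1,2\}$, $\mathcal I$ contains a pair whose $i$-th rate is at least $R_i-\gamma_i$ and whose sum is at least $R_1+R_2-\gamma_1-\gamma_2$. Then $([R_1-\gamma_1]^+,[R_2-\gamma_2]^+)\in\mathcal I$.*

*Proof.* If the pair for $i=2$ has first rate at least $R_1-\gamma_1$, it dominates the target. Otherwise some point on the segment between the two pairs has first rate exactly $R_1-\gamma_1$, and that point dominates the target. Finally, $\mathcal I$ is convex and closed under lowering nonnegative rates. ∎

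## V. Constant Gap

**Theorem 2 (Capacity to within half a bit).** *For all gains, if $(R_1,R_2)\in\mathcal O^*$ and $\gamma_1,\gamma_2\ge0$ satisfy $\gamma_1+\gamma_2=1$, then $([R_1-\gamma_1]^+,[R_2-\gamma_2]^+)\in\mathcal I$. In particular, $\Delta(\mathcal O^*,\mathcal I)\le1/2$.*

Thus at most one bit is lost in total, and it can be divided between the users in any proportion.

**Theorem 3 (Exact gaps of the known outer bounds).**

$$\Delta(\mathcal O,\mathcal I)=\Delta(\mathcal O\cap\mathcal T,\mathcal C)=\log\varphi,\qquad \Delta(\mathcal P,\mathcal I)=\Delta(\mathcal P,\mathcal C)=\log(2+2\sqrt3).$$

The lower bounds in Theorem 3 are proved in Section VI, and the upper bound for $\mathcal P$ in Appendix C. The remaining claims follow from one proposition.

**Proposition 1.** *Let $\rho\in[0,1]$ and $0\le z_*\le\sqrt{1-\rho^2}$.*

*(a) Some admissible triple has $E_1\ge V/(1+b^2z_*^2)$ and $E\ge V\Lambda/2$.*

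*(b) Some admissible triple has $E_1\ge V/\varphi$ and $E\ge V\Lambda/\varphi^2$.*

Indeed, (a), (5) and Lemma 1, together with their mirror images, supply the hypothesis of Lemma 2 whenever $\gamma_1+\gamma_2=1$. This gives Theorem 2. In the same way, (b) and (4) give $\Delta(\mathcal O,\mathcal I)\le\log\varphi$.

*Proof of Proposition 1.* We start from the private signal of user 1 that attains $\lambda$, and trade part of it for private help to user 2.

*a) Interference caused by the optimal private signal.* Let $x_0$ attain the maximum in (2). Put $s=d^2x_0^2$ and $\xi=s/(1+s)$. We claim that

$$\xi\le\frac{V/\lambda-1}{1+d^2}\le\frac{B/\Lambda-1}{1+d^2}.\tag{8}$$

Write $x=\sin\psi$ and $\omega(\psi)=f_1\cos\psi+f_2\sin\psi$. Since $f_1,f_2\ge0$, the maximizer in $[0,\pi/2]$ also maximizes over all real $\psi$, so it is stationary. At that point, with $\dot\omega=d\omega/d\psi$,

$$1+\omega^2=\lambda(1+s),\qquad \omega^2\dot\omega^2=\lambda^2s(d^2-s),\qquad V=1+\omega^2+\dot\omega^2 .$$

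The first two identities give $\dot\omega^2\ge\lambda s(d^2-s)/(1+s)$. The third then gives $V\ge\lambda\big(1+(1+d^2)\xi\big)$. This is the first inequality in (8), and the second follows from (3).

*b) A path of inputs.* Put $y_0=\rho x_0+\sqrt{(1-\rho^2)(1-x_0^2)}\in[0,1]$, so that $ay_0+bx_0=\omega$. For $k\in[0,1]$ take

$$(x,y,z)=\big(\sqrt{1-k^2}\,x_0,\ \sqrt{1-k^2}\,y_0,\ kz_*\big).$$

The matrix

$$\begin{pmatrix}1-y^2&\rho-xy\\ \rho-xy&1-x^2-z^2\end{pmatrix}$$

is affine in $k^2$. It is positive semidefinite at $k=0$, because $(\rho-x_0y_0)^2=(1-x_0^2)(1-y_0^2)$. It is also positive semidefinite at $k=1$, because $z_*^2\le1-\rho^2$. Hence every triple on the path is admissible and has $\rho'\ge\rho$.

Put $t=b^2z^2$, and define $\kappa\ge0$ by

$$1-\kappa^2=\frac{1-k^2}{1+t}.$$

Then $\kappa\ge k$, and by continuity $\kappa$ takes every value in $[0,1]$. Using $d^2x^2\le s$, we obtain

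$$E_1\ge\frac V{1+t}\ge V\max\Big\{\frac1{1+b^2z_*^2},\ 1-\kappa^2\Big\},\tag{9}$$

$$\frac{E_1E_2}{V}\ge(1-\xi)L(z)+\frac{\xi}{1+t}\ge(1-\xi)L(z)+\xi(1-\kappa^2),\tag{10}$$

$$E_3\ge(1-\kappa^2)\,\lambda\,(1+c^2+d^2+2cdz).\tag{11}$$

*c) Case $\Lambda\le1+c^2$: user 2 needs no help.* Take $k=0$. Then $E_1\ge V$ and $E_3\ge\lambda B/2\ge V\Lambda/2$. Both (a) and (b) follow once $E_2\ge\Lambda/2$.

Let $T=1+c^2/(1+d^2)$. Since $s\le d^2$, we have $E_2\ge T$, so we may assume $\Lambda>2T$. Then $\Lambda>2$, and so $c^2\ge\Lambda-1\ge\Lambda/2$. As $B\le2(1+d^2)T$, (8) gives $\xi\le2T/\Lambda-1/(1+d^2)$. Therefore

$$E_2=1+c^2(1-\xi)\ge T+c^2\Big(1-\frac{2T}\Lambda\Big)\ge T+\frac\Lambda2\Big(1-\frac{2T}\Lambda\Big)=\frac\Lambda2 .$$

*d) Case $\Lambda>1+c^2$: the relay helps both users.* Here $L(0)<\Lambda\le L(z_*)$. Decrease $z_*$ until $L(z_*)=\Lambda$. This leaves $\Lambda$ unchanged and only strengthens (a). Put

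$$v=\sqrt{\Lambda-1},\qquad w=v-c>0,\qquad u=c+\kappa w .$$

From $\kappa^2=k^2(1+b^2z_*^2)/(1+t)$ we get

$$\kappa^2\Lambda(1+t)=k^2+(kc+dz)^2.$$

Since $k\le\kappa$, this implies $\kappa v\le\kappa c+dz$, that is, $dz\ge\kappa w$. The same identity gives

$$\begin{aligned}
L(z)&=\kappa^2\Lambda+(1-\kappa^2)\Big(1+c^2+\frac{2cdz}{1+k}\Big)\\
&\ge\kappa^2\Lambda+(1-\kappa^2)(1+c^2)+2\kappa(1-\kappa)cw=1+u^2 .
\end{aligned}$$

Thus (10) becomes

$$E_1E_2/V\ge1+u^2-\xi(u^2+\kappa^2).\tag{12}$$

Let $\kappa_0\in(0,1/\sqrt2]$ solve $(1-2\kappa_0^2)w=\kappa_0c$. We claim that

$$E_3\ge\lambda B/2\ge V\Lambda/2\qquad\text{for all }\kappa\le\kappa_0.\tag{13}$$

Put $\epsilon=1-2\kappa^2\ge0$. By (11), it suffices to show that $(1+\epsilon)(1+c^2+d^2+2\kappa cw)\ge B$. This is immediate if $c=0$. If $c>0$, then $\epsilon>0$ and $\epsilon w\ge\kappa c$, so $c^2+2\kappa cw\ge c^2/\epsilon$. The Cauchy–Schwarz inequality $(1+\epsilon)(c^2/\epsilon+d^2)\ge(c+d)^2$ now proves (13).

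Next put $j=\xi\Lambda-1$. By (8), $(1+j)(1+d^2)\le(c+d)^2-v^2$. Since $2cd-jd^2\le c^2/j$ for $j>0$,

$$j>0\quad\Longrightarrow\quad j\,(1+j+v^2-c^2)\le c^2.\tag{14}$$

Appendix B shows from (14) that at $\kappa=\kappa_0$ the right side of (12) is at least $\Lambda/2$. With (9) and (13), this proves (a).

If $\kappa_0\le1/\varphi$, the same triple proves (b), because $1-\kappa_0^2\ge1/\varphi$ and $\varphi^2>2$.

If $\kappa_0>1/\varphi$, take $\kappa=1/\varphi$. Then (9) and (13) give the required bounds on $E_1$ and $E_3$. As $\kappa_0>1/2$, we have $c\le w$. Hence $v^2-c^2\ge3c^2$, and (14) gives $j\le1/3$. Using $u\ge\kappa v$ in (12),

$$\frac{E_1E_2}V\ge1-\kappa^2+(1-\xi)\kappa^2\Lambda=\kappa^2\Lambda+1-\kappa^2(2+j)\ge\frac{\Lambda}{\varphi^2},$$

since $2+j\le7/3<\varphi^2$. ∎

## VI. Lower Bounds on the Gap

### A. The outer bounds

*Proof of the lower bounds in Theorem 3.* Consider the channels

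$$(a,b,c,d)=(1,n,n,n^3),\qquad n\to\infty.$$

Apply (5) with $t=n^2z_*^2$. Every pair in $\mathcal C$ satisfies

$$\frac{2^{R_1}}{n^2}+\frac{2^{R_1+R_2}}{n^6}\le\frac{1+(n+1)^2}{n^2}\cdot\frac{1+n^{-4}+(\sqrt t+1/n)^2}{1+t}\le1+O(1/n).\tag{15}$$

The last estimate is uniform in $t$, because $2\sqrt t\le1+t$.

The pair $Q_n=(\log n^2,\log n^4)$ lies in $\mathcal O$. To see this, take independent inputs. The individual bounds hold, and the sum bound in (1) is at least $\log(1+d^2)$. Its mirror image is at least $I(Y_1,Y_2;X_2,X_c|X_1)\ge\log(1+d^2)$.

The pair $Q_n$ also lies in $\mathcal T$. The destinations may add noise, so we may give every split output unit noise. Let the relay use broadcast superposition coding, with power $P$ for the stronger user 2. This provides the rates

$$\Big(\log\frac{1+n^2}{1+n^2P},\ \log(1+n^6P)\Big).$$

- If $Y_1$ is split, silence source 2 and take $P=n^{-2}$. The separate direct link adds one bit to $R_1$, giving $(\log(1+n^2),\log(1+n^4))$.
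- If $Y_2$ is split, silence source 1 and take $P=n^{-4}$. The separate direct link adds $\log(1+n^2)$ to $R_2$, giving $(\log n^2,\,2\log(1+n^2))$.

Both pairs dominate $Q_n$.

Now let $\gamma>\Delta(\mathcal O\cap\mathcal T,\mathcal C)$. Substituting $Q_n-(\gamma,\gamma)$ into (15) and letting $n\to\infty$ gives

$$2^{-\gamma}+2^{-2\gamma}\le1,\qquad\text{that is,}\qquad\gamma\ge\log\varphi .$$

Since $\Delta(\mathcal O\cap\mathcal T,\mathcal C)\le\Delta(\mathcal O,\mathcal I)\le\log\varphi$, equality holds throughout.

Finally, $(\log4n^2,\log2n^4)\in\mathcal P$. The same substitution gives $4\cdot2^{-\gamma}+8\cdot2^{-2\gamma}\le1$ for every $\gamma>\Delta(\mathcal P,\mathcal C)$. Hence $\Delta(\mathcal P,\mathcal I)\ge\Delta(\mathcal P,\mathcal C)\ge\log(2+2\sqrt3)$. ∎

### B. The inner bound

**Theorem 4.** *The Gaussian inner bound $\mathcal I$ satisfies*

$$0.114<\tfrac12\log(4-2\sqrt2)\le\Delta(\mathcal C,\mathcal I)\le\tfrac12 .$$

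*Proof.* The upper bound follows from Theorem 2. For the lower bound take $(a,b,c)=(\sqrt2,1,0)$ and let $d\to\infty$.

For any input (6), put $x^2=\beta_{1p}$, $y^2=\alpha_1$ and $z^2=\beta_{2p}$. Since $c=0$, the second bound in (7) is at most $\log (E_1E_2)$, and its mirror image equals $\log E_3$.

If $x\ge d^{-1/2}$, then $E_3=O(d)$. Otherwise, uniformly in the parameters,

$$\frac{E_1E_2}{d^2}\le\frac{z^2\big(4+2\sqrt{2(1-y^2)(1-z^2)}\big)}{1+z^2}+o(1),\qquad \frac{E_3}{d^2}\le1+\frac{2y^2}{1+z^2}+o(1).$$

If $2y^2\le1+z^2$, the second main term is at most 2. If not, then $2(1-y^2)<1-z^2$, and the first main term is at most $z^2(6-2z^2)/(1+z^2)\le2$. So the largest sum rate in $\mathcal I$ is at most $\log(2d^2)+o(1)$.

With $c=0$ and $b\le d$, the channel is a cognitive interference channel in weak interference. By [16], [17], dirty-paper coding achieves

$$\Big(\log\frac{V(\sqrt{1-z^2})}{1+b^2z^2},\ \log(1+d^2z^2)\Big)\qquad\text{for every }z\in[0,1].$$

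The choice $\sqrt{1-z^2}=\sqrt2-1$ gives sum rate $\log\big((8-4\sqrt2)d^2\big)+o(1)$. The per-user gap is at least half the difference between the two sum rates. ∎

## VII. Conclusion and Future Work

With the inner and outer bounds of [1] unchanged, the constant 3 can be reduced to $\log\varphi$ and no further. Better codes alone cannot pass this value. Charging the relay's private help to the user it disturbs gives a converse against which the same Gaussian codes lose at most one bit in total.

We have not shown that half a bit is sharp. The exact value of $\Delta(\mathcal C,\mathcal I)$, which lies between $0.114$ and $0.5$, remains to be determined.

## Appendix A: Proof of Theorem 1

**Lemma 3** (after [9], [10]). *Let $Y^N=S^N+Z^N$ and $\tilde Y^N=\tilde S^N+\tilde Z^N$. Let the noise pairs be i.i.d. proper Gaussian, with unit variances and correlation $\nu\in(-1,1)$, and independent of $(S^N,\tilde S^N,M)$. Suppose $\mathbf g,\mathbf h\in\mathbb R^2$ satisfy*

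$$\frac1N\sum_i\mathbb E\,\mathrm{Var}(S_i-\eta\tilde S_i\,|\,M)\le\|\mathbf g-\eta\mathbf h\|^2\quad\text{for all real }\eta,$$

*and put $\mu=\max_{\|\mathbf e\|=1}\frac{1+(\mathbf g\cdot\mathbf e)^2}{1+(\mathbf h\cdot\mathbf e)^2}$. Then*

$$h(Y^N|M)-h(\tilde Y^N|M)\le\inf_\nu I(S^N,\tilde S^N;Y^N|\tilde Y^N,M)\le N\log\mu .$$

*Proof.* The left side equals $I(S^N,\tilde S^N;Y^N|M)-I(S^N,\tilde S^N;\tilde Y^N|M)$ and does not depend on $\nu$. The chain rule gives the first inequality.

For any real $\eta$, the conditional mutual information is at most $h(Y^N-\eta\tilde Y^N|M)-h(Z^N|\tilde Z^N)$. By the Gaussian maximum entropy bound, this is at most

$$N\log\left(1+\frac{\|\mathbf g-\eta\mathbf h\|^2+(\eta-\nu)^2}{1-\nu^2}\right).\tag{16}$$

Taking $\mathbf e\perp\mathbf h$ shows that $\mu\ge1$. If $\mu=1$, then $\mathbf g=\eta\mathbf h$ for some $|\eta|\le1$, and (16) tends to 0 as $\nu\to\eta$.

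If $\mu>1$, let $\mathbf e$ be a maximizer, and put $G=\mathbf g\cdot\mathbf e$ and $H=\mathbf h\cdot\mathbf e$. The generalized eigenvector equation and the definition of $\mu$ give

$$G\mathbf g-\mu H\mathbf h=(\mu-1)\mathbf e,\qquad G^2-H^2=(\mu-1)(1+H^2)>0.$$

Choose $\nu=H/G$ and $\eta=\mu\nu$. The fraction in (16) becomes $(\mu-1)^2(1+H^2)/(G^2-H^2)=\mu-1$. ∎

**Two applications.** The following covers both a code of length $N$ and a Gaussian input in (1). In the latter case take $N=1$ and $W_i=X_i$. Use the real inner product $\langle A,A'\rangle=\frac1N\sum_i\mathrm{Re}\,\mathbb E[A_i\overline{A_i'}]$, and put $r=\langle X_1,X_c\rangle$ and $\rho=|r|\le1$. Then

$$h(Y_1^N)\le N\log(\pi eV),\qquad h(Y_2^N)\le N\log(\pi eB).\tag{17}$$

First take $(Y,\tilde Y,M)=(Y_1,Y_2,W_2)$. For real $b'$,

$$\|aX_1+b'X_c\|^2\le a^2(1-r^2)+(ar+b')^2.$$

With $b'=b-\eta d$, Lemma 3 applies to $\mathbf g=(a\sqrt{1-r^2},\,ar+b)$ and $\mathbf h=(0,d)$. Taking absolute values of coordinates gives

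$$\mu\le\lambda.\tag{18}$$

Second, for $\sigma\in(0,1]$ let $Y_\sigma=\sqrt\sigma\,Y_2+\sqrt{1-\sigma}\,Z_0$, where $Z_0$ is fresh unit Gaussian noise. Take $(Y,\tilde Y,M)=(Y_\sigma,Y_1,W_1)$. Represent $X_2-\mathbb E[X_2|W_1]$ and $X_c-\mathbb E[X_c|W_1]$ isometrically by $\mathbf e_2,\mathbf e_c\in\mathbb R^2$. Then

$$\|\mathbf e_2\|\le1,\qquad\|\mathbf e_c\|^2\le\|X_c-rX_1\|^2\le1-\rho^2.$$

Lemma 3 applies to $\mathbf g=\sqrt\sigma(c\mathbf e_2+d\mathbf e_c)$ and $\mathbf h=b\mathbf e_c$. Setting $z=|\mathbf e_c\cdot\mathbf e|$ gives

$$\mu\le\mu_\sigma:=\max_{0\le z\le\sqrt{1-\rho^2}}\frac{1+\sigma(c+dz)^2}{1+b^2z^2}.\tag{19}$$

Let $z_1$ attain this maximum for $\sigma=1$, so that $\mu_1=L(z_1)$.

**Part (i).** By (17), the first bound in (1) is at most $\log V$. By (17) and (18), the second is at most $\log (B\lambda)$. By (17) and (19), the mirror image of the second is at most $\log (VL(z_1))$. Take $z_*=z_1$.

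**Part (ii).** Put $r_i=\frac1NI(W_i;Y_i^N)$. The parameters in (5) range over a compact set, and the bounds are continuous in them. By Fano's inequality it therefore suffices to prove (5) for $(r_1,r_2)$.

Independence of the messages, (17) and (18) give

$$N(r_1+r_2)\le h(Y_2^N)-h(Z_1^N)+h(Y_1^N|W_2)-h(Y_2^N|W_2)\le N\log (B\lambda) .$$

Write $\mathsf N(A)=2^{h(A^N|W_1)/N}/(\pi e)$. Define $t,q\ge0$ by $\mathsf N(Y_1)=1+t$ and $\mathsf N(Y_2)=1+q$. Then

$$r_1\le\log\frac V{1+t},\qquad r_2\le\frac1NI(W_2;Y_2^N|W_1)=\log(1+q).$$

It remains to find $z_*\in[0,\sqrt{1-\rho^2}]$ with $b^2z_*^2\le t$ and $(1+q)/(1+t)\le L(z_*)$.

The conditional entropy power inequality [11] says that adding independent white Gaussian noise increases $\mathsf N$ by at least the noise variance. Hence $\mathsf N(Y_\sigma)\ge1+\sigma q$, and (19) yields

$$\frac{1+\sigma q}{1+t}\le\mu_\sigma\qquad\text{for every }\sigma\in(0,1].\tag{20}$$

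If $b^2z_1^2\le t$, take $z_*=z_1$ and $\sigma=1$.

Otherwise fix $\tau\in(t,b^2z_1^2)$. The function $F(\tau')=(c+d\sqrt{\tau'}/b)^2$ is increasing and concave. Put $m=F'(\tau)$ and $\ell=m(1+\tau)-F(\tau)$. The tangent inequality is

$$\ell+F(\tau')\le m(1+\tau')\qquad(\tau'\ge0),\tag{21}$$

with equality at $\tau'=\tau$. It follows that $L(\sqrt{\tau'}/b)\le m+(1-\ell)/(1+\tau')$, again with equality at $\tau$. If $\ell<1$, this would give $L(z_1)<L(\sqrt\tau/b)$, contradicting the choice of $z_1$.

So $\ell\ge1$, and we may take $\sigma=1/\ell$. By (21), $\mu_\sigma\le m/\ell$. Then (20) gives

$$q\le m(1+t)-\ell\le F(\tau).$$

Letting $\tau\downarrow t$ gives $q\le F(t)$. Thus $z_*=\sqrt t/b$ has the required properties. ∎

## Appendix B: The Estimate at $\kappa=\kappa_0$

We show that $1+u^2-\xi(u^2+\kappa^2)\ge\Lambda/2$ at $\kappa=\kappa_0$. Put

$$\epsilon=1-2\kappa^2,\qquad p=\frac{(1-\kappa)w}{\kappa},\qquad\beta=\frac{\epsilon}{(1-\kappa)^2},\qquad\Omega=1+v^2p^2 .$$

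The relation $\epsilon w=\kappa c$ gives

$$v=(1+2\kappa)p,\qquad u=(1+\kappa)p,\qquad c^2=\epsilon\beta p^2,\qquad v^2-c^2\ge2cw=2\kappa\beta p^2 .$$

In particular $2u^2-v^2=\epsilon p^2$. Substitute $\xi=(1+j)/\Lambda$ into the claim and multiply by $2\Lambda=2(1+v^2)$. The claim becomes

$$2j(u^2+\kappa^2)\le\epsilon\,\Omega.\tag{22}$$

Since $\kappa^2\le1/2$,

$$\Omega-u^2p^2=1+(2\kappa+3\kappa^2)p^4\ge1+4\kappa^4p^4\ge4\kappa^2p^2.$$

Together with $\Omega\ge2vp$, this gives

$$\Omega\ge p^2(u^2+4\kappa^2),\qquad\Omega\ge2(1+2\kappa)p^2.\tag{23}$$

If $j\le\epsilon p^2/2$, the first inequality in (23) proves (22).

Otherwise $j>\beta(1-\kappa)^2p^2/2\ge0$, so $1+j+v^2-c^2\ge1+\beta u^2/2$. By (14),

$$j\le\frac{\epsilon\beta p^2}{1+\beta u^2/2}.\tag{24}$$

We have $\beta\le2$, because $2(1-\kappa)^2-\epsilon=(1-2\kappa)^2$. We also have $(1-2\kappa)\beta\le(1-\kappa)^2\beta\le1$. These two facts and (23) give

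$$\Omega\,(1+\beta u^2/2)\ge p^2(u^2+4\kappa^2)+(1+2\kappa)\beta p^2u^2\ge2\beta p^2(u^2+\kappa^2).$$

Combining this with (24) proves (22). ∎

## Appendix C: The Upper Bound for $\mathcal P$

Let $\Gamma=2+2\sqrt3$ and $\tau=2/\Gamma<1/2$. Since $\Gamma^2=4\Gamma+8$,

$$\frac4\Gamma=\frac1{1+\tau},\qquad\frac8{\Gamma^2}=\frac\tau{1+\tau}.$$

Every pair in $\mathcal P$ has $2^{R_1}\le4M_1$ and $2^{R_1+R_2}\le8D$, where $D=\min\{M_1K_2,\,M_2K_1,\,2M_1M_2\}$. By Lemmas 1 and 2 and symmetry, it suffices to find an admissible triple with

$$(1+\tau)E_1\ge M_1,\qquad(1+\tau)E\ge\tau D.\tag{25}$$

Take $y=1$. Both choices below have $b^2z^2\le\tau$, so the first condition follows from $V(\rho')\ge M_1$.

If $b\le d$, take $x=0$ and $z^2=\min\{1,\tau/b^2\}$. Here $K_1\le2(1+a^2)$, so

$$(1+\tau)E_1E_2\ge M_1\min\{M_2,\tau K_2\},\qquad(1+\tau)E_3\ge M_2(1+a^2)\ge M_2K_1/2 .$$

If $b>d$, take $z=0$ and $x^2=\min\{1,\tau/d^2\}$. Here $K_2\le2(1+c^2)$, so

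$$(1+\tau)E_1E_2\ge M_1(1+c^2)\ge M_1K_2/2,\qquad(1+\tau)E_3\ge M_2\min\{M_1,\tau K_1\}.$$

Each right side is at least $\tau D$. This proves (25), and hence $\Delta(\mathcal P,\mathcal I)\le\log(2+2\sqrt3)$. ∎
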